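\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\SDR}{\Sigma_{\mathrm{DR}}}
\newcommand{\SPL}{\Sigma_{\mathrm{PL}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sg}{sg}

\title{A superpolynomial lower bound on\\the diameters of simplicial spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quasi-polynomial diameter bounds of Kalai--Kleitman type hold for all subset partition graphs with dimension reduction, and hence for the dual graphs of simplicial spheres. We prove that no polynomial bound holds for spheres: for every $\alpha$ and all large $N$, some PL sphere with at most $N$ vertices has diameter greater than $N^\alpha$. The dimension of these spheres grows with $N$, and we do not claim that they are polytopal. The main step shows that a polynomial bound for PL spheres would imply one for all subset partition graphs with dimension reduction.
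\end{abstract}

\section{Introduction}

The diameter of the graph of a polytope is a lower bound on the worst-case number of pivots taken by the simplex algorithm, whatever the pivot rule. Hirsch's proposed bound of $n-d$ for $d$-polytopes with $n$ facets was refuted by Santos in~\cite{Santos}. The Polynomial Hirsch Conjecture asks only for a bound polynomial in $n$ and $d$. The classical upper bounds are Larman's $2^{d-3}n$ (see~\cite{Larman}) and the quasi-polynomial bound of Kalai and Kleitman (see~\cite{KK}), which Todd sharpened in~\cite{Todd}.

These arguments use very little geometry, and this has motivated the study of abstractions. Examples are the abstract polytopes of Adler and Dantzig~\cite{AD}, the connected layer families of Eisenbrand, H\"ahnle, Razborov, and Rothvo\ss{}~\cite{EHRR}, and the subset partition graphs of Kim~\cite{Kim}. Gallagher and Kim~\cite{GK} carried Todd's refinement over to subset partition graphs with dimension reduction, and Benedetti and Menara~\cite{BM} recently gave related bounds for normal complexes. The best published lower bound that we know in this setting is $\Omega(n^2/\log n)$ (see~\cite{EHRR} and~\cite{BK}). H\"ahnle conjectured that $d(n-1)$ is an upper bound (see~\cite{SantosSurvey}).

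Simplicial spheres are much closer to polytopes, since the graph of a simple $d$-polytope with $n$ facets is the dual graph of a PL $(d-1)$-sphere with $n$ vertices. Flag spheres satisfy the Hirsch bound (see~\cite{AB}). Mani and Walkup~\cite{MW} found a sphere that does not, and the largest published diameters for spheres that we know are about $1.11(n-d)$, due to Criado and Santos~\cite{CS}. Exponential diameters occur for pseudomanifolds (see~\cite{CS2}), but such examples cannot satisfy dimension reduction. As recorded in~\cite{CS}, the diameter of spheres has been conjectured to be polynomial.

We show that this conjecture is false, already for PL spheres. (See Theorem~\ref{thm:main}.) Consequently, no proof of the Polynomial Hirsch Conjecture can rely only on the boundary of a polytope being a PL sphere, or on the Cohen--Macaulay or Gorenstein property of its face ring. The dimension of our spheres tends to infinity, as Larman's bound requires. The result follows from a transfer theorem: if PL spheres with $N$ vertices had diameter $O(N^\alpha)$, then $d$-dimensional subset partition graphs on $n$ symbols with dimension reduction would have diameter at most $(nd(d+1))^\alpha$. (See Theorem~\ref{thm:transfer}.)

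Section~\ref{sec:long} constructs subset partition graphs of superpolynomial diameter. Section~\ref{sec:coned} equips them with a coherent system of cones, and Section~\ref{sec:spheres} turns these into spheres. Each stage has a very large overhead. In each case we iterate the construction in such a way that the overhead does not compound, and so it disappears from the exponent.

The layering by distance is taken from~\cite{EHRR}. Section~\ref{sec:long} also borrows Shamir's secret sharing~\cite{Shamir}, Forney's concatenation~\cite{Forney}, and the use of expanders in~\cite{ABNNR}. The trade-off between two degrees in Lemma~\ref{lem:block} imitates the layered multicomplexes of length $d(n-1)$ described in~\cite{SantosSurvey}.

\section{Preliminaries and notation}

We write $[m]=\{1,\dots,m\}$. Logarithms are base $2$, intervals may be empty, and pairs of indices are ordered lexicographically. Simplicial complexes are finite and contain the empty face. The join is denoted by $*$, and $K-u$ consists of the faces of $K$ that do not contain the vertex $u$.

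A \emph{$d$-dimensional subset partition graph on $n$ symbols} is a connected graph whose vertices are pairwise disjoint, nonempty families of $d$-subsets of $[n]$. It satisfies \emph{dimension reduction} if, for every $F\subseteq[n]$, the vertices that contain a superset of $F$ induce a connected or empty subgraph. Let $\SDR(d,n)$ be the largest diameter of such a graph.

The \emph{diameter} of a simplicial sphere is that of its dual graph, in which two facets are adjacent when they share a ridge. Let $\SPL(N)$ be the largest diameter of a PL sphere, of any dimension, with at most $N$ vertices.

Given a sequence of simplicial complexes $K_1,\dots,K_L$, call a set \emph{shared} if it is a face of at least two of them. The sequence is a \emph{layer family} if
\begin{enumerate}
\item for every set $\sigma$, the indices $t$ with $\sigma\in K_t$ form an interval, and
\item no maximal face of any $K_t$ is shared.
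\end{enumerate}
A subset partition graph with dimension reduction and diameter $L-1$ gives a layer family with $L$ layers. Indeed, fix an endpoint of a longest geodesic, and let $K_t$ be generated by the $d$-sets in the vertices at distance $t-1$ from it.

We follow~\cite{RS} for PL topology, and use these facts.
\begin{itemize}
\item[(P1)] A compact contractible PL manifold that is the product of a polyhedron and a $6$-cube is a PL ball. (Its boundary is the double of a contractible manifold, hence simply connected, and the $h$-cobordism theorem applies. See~\cite{RS}.)
\item[(P2)] A PL surjection between compact polyhedra with contractible fibers is a homotopy equivalence (see~\cite{Smale}).
\item[(P3)] Let $\pi$ be a simplicial map from a PL sphere onto a complex $K$, such that the fiber over the barycenter of every nonempty face is a collapsible polyhedron. Then $K$ is a PL sphere of the same dimension. (This is due to Cohen~\cite{Cohen}. The preimages of the dual cells of $K$ are PL manifolds that collapse to these fibers. They are therefore balls, and they form a ball complex dual to $K$.)
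\item[(P4)] The closure of the complement of a PL $s$-ball in a PL $s$-sphere is a PL ball. Two PL $s$-balls glued along an $(s-1)$-ball in their boundaries form a PL ball (see~\cite{RS}).
\end{itemize}

\section{Long layer families}\label{sec:long}

Let $P$ be a finite set of \emph{positions} and $A$ a finite \emph{alphabet}. A \emph{word on $S\subseteq P$} is an element of $A^S$. A \emph{layered code of length $L$} is a sequence of nonempty sets $C_1,\dots,C_L\subseteq A^P$ such that, for every word $w$ on a subset of $P$, the set
\[ I(w)=\{t : w \text{ extends to a member of } C_t\} \]
is an interval. Call $S$ \emph{blind} if $I(w)$ is $\emptyset$ or $[L]$ for all words $w$ on $S$. Call it \emph{decisive} if $|I(w)|\le1$ for all such $w$. Subsets of blind sets are blind. The code is \emph{$\gamma$-robust} if all sets of size at most $\gamma|P|$ are blind and all sets of size at least $(1-\gamma)|P|$ are decisive.

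\begin{lemma}\label{lem:block}
Let $r\ge2$, and let $A$ be a finite set that is sufficiently large in terms of $r$. There are a set $B$ with $2|A|\le|B|\le4|A|$ and sets $D_{\tau,a}\subseteq B^{8r}$, for $\tau\in[r]$ and $a\in A$, with the following properties. For a word $w$ on a subset of $[8r]$, let $J(w)$ be the set of pairs $(\tau,a)$ such that $w$ extends to a member of $D_{\tau,a}$. Then
\begin{enumerate}
\item[(a)] $J(w)$ is a single pair, or equals $I\times A$ for an interval $I$;
\item[(b)] $J(w)=[r]\times A$ if $w$ has at most $r$ letters;
\item[(c)] $|J(w)|\le1$ if $w$ has at least $7r$ letters.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be a finite field of the required size, regard $A$ as a subset of $B$, and put $\kappa=2^{4r}$. For $S\subseteq[4r]$, let $h_S(y)=\prod_{i\in S}(y-\xi_i)$. Choose distinct $\xi_0,\dots,\xi_{4r}\in B$ so that, whenever $S'\subseteq[4r]$ satisfies $S'\not\subseteq S$ and $|S'|\le|S|+1$, the divided difference of $h_S$ at $(\xi_i)_{i\in S'}$ is nonzero. This is possible in a large field, because that divided difference is a polynomial in the $\xi_i$ which is monic in $\xi_j$ for $j\in S'\setminus S$.

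A \emph{half-word} is a word on a subset of $[4r]$. We identify a polynomial with its values at $\xi_1,\dots,\xi_{4r}$, and let $e$ range over $r+1,\dots,2r$. A \emph{pattern of order $e$} consists of $e+1$ letters lying on a monic polynomial of degree $e$, that is, having divided difference $1$. A monic polynomial of degree $e$ contains no pattern of larger order. Call it \emph{clean} if it contains none of smaller order.

Call a half-word \emph{$e$-free} if it has fewer than $e$ letters and contains no pattern. It can then be enlarged to an $e$-free half-word with exactly $e-1$ letters, since at most $\kappa$ values of each new letter create a pattern. If the enlarged half-word is on $S$, its monic extensions of degree $e$ form a \emph{pencil} $\{f_0+ch_S : c\in B\}$. By the choice of the $\xi_i$, all but at most $\kappa$ members of a pencil are clean.

Let $E(w)$ be the set of degrees of the clean extensions of a half-word $w$. If $w$ contains a pattern of order $e$, then $E(w)\subseteq\{e\}$. If $w$ has $s$ letters and no pattern, then $E(w)$ contains every $e>s$ and no $e<s$. So $E(w)$ is an interval. Moreover, if $e\in E(w)$ and $w$ is not $e$-free, then $e=\min E(w)$ and the extension of degree $e$ is unique.

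Let $D_\tau\subseteq B^{8r}$ consist of the pairs $(f,g)$ of clean polynomials of degrees $r+\tau$ and $2r+1-\tau$. A \emph{row} is obtained by fixing one entry of such a pair and letting the other run through the clean members of a pencil. We color $D_\tau$ by $A$ so that every row contains every color. First give $(f,g)$ the color $f(\xi_0)+g(\xi_0)$ if this lies in $A$. Evaluation at $\xi_0$ is a bijection on each pencil, so each row now misses at most $\kappa$ colors and has at least $|A|-\kappa$ uncolored members. Each pair lies in at most $2\kappa$ rows. If $|A|\ge3\kappa^2$, Hall's theorem provides distinct uncolored members for all missing colors of all rows. Color what remains arbitrarily, and let $D_{\tau,a}$ be the class of color $a$.

Let $w$ have halves $w'$ and $w''$. The $\tau$ for which $w$ extends to $D_\tau$ form an interval $I$. Suppose that, for some $\tau\in I$, neither half is free for its degree. Then $\tau$ is both the least and the greatest element of $I$, and the extension is unique, so $J(w)$ is a single pair. Otherwise, for each $\tau\in I$, a whole row extends $w$, and $J(w)=I\times A$. This proves (a). In (b) both halves are free for every degree, and in (c) neither half is free for any degree.
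\end{proof}

\begin{lemma}\label{lem:concat}
Let $r$, $A$, $B$ be as in Lemma~\ref{lem:block}, and let $\gamma\le1/2$. If there is a $\gamma$-robust layered code of length $L$ over $A$, then there is a $(\gamma/16)$-robust layered code of length $rL$ over $B$.
\end{lemma}
\begin{proof}
Let $C_1,\dots,C_L\subseteq A^P$ be the given code, and put $b=\gamma|P|/2$. The new positions are $P\times[8r]$. Layer $(\tau,t)$ consists of the words whose block at each $x\in P$ lies in some $D_{\tau_x,a_x}$, where $(a_x)_{x\in P}\in C_t$, at most $b$ of the $\tau_x$ exceed $\tau$, and at most $b$ of them are less than $\tau$.

Let $w$ be a word with blocks $w_x$, and assume that every $J(w_x)$ is nonempty. Let $I_x$ be the projection of $J(w_x)$ to $[r]$. The set $S$ of those $x$ for which $J(w_x)$ is a single pair carries a word $\bar w$ over $A$. By (a), we have $I(w)=I_0\times I(\bar w)$, where $I_0$ is the interval
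\[ \{\tau : \min I_x>\tau \text{ for at most $b$ indices $x$, and } \max I_x<\tau \text{ for at most $b$}\}. \]
If $I_0$ contains $\tau<\tau'$, then the single phase of each $x\in S$ exceeds $\tau$ or is less than $\tau'$. Hence $|S|\le2b$, and $S$ is blind. So $I(w)$ is an interval in every case.

If $w$ has at most $br$ letters, then at most $b$ blocks have more than $r$ letters. By (b), $I_0=[r]$ and $S$ is blind. If $w$ misses at most $br$ letters, then $|S|\ge|P|-b>2b$ by (c). So $S$ is decisive and $|I_0|\le1$. Finally, $br=(\gamma/16)\cdot8r|P|$.
\end{proof}

\begin{lemma}\label{lem:stack}
Let $\gamma<1/2$ and $W=\lceil2/\gamma^2\rceil$. Suppose there is a $\gamma$-robust layered code of length $R\ge2$ with positions $Q$ and alphabet $A$. Then for each $j\ge1$ there is a layered code of length $R^j$, with $|Q|W^{j-1}$ positions and alphabet $A^j$, whose full set of positions is decisive.
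\end{lemma}
\begin{proof}
There are maps $\nu_1,\dots,\nu_W\colon Q\to Q$ such that, for any $S,S'\subseteq Q$ of size greater than $\gamma|Q|$, some $\nu_i(S)$ meets $S'$. Indeed, random maps fail with probability at most $4^{|Q|}\exp(-\gamma^2W|Q|)<1$.

We use induction on $j$, and maintain a map $\omega$ from the positions to $Q$ such that $\omega^{-1}(S)$ is blind whenever $|S|\le\gamma|Q|$. For $j=1$, take the given code and the identity map. Let $(C_t)$ be the code for $j$, with positions $P$, and give its alphabet the structure of an abelian group. The new positions are $P\times[W]$, and $\omega'(x,i)=\nu_i(\omega(x))$. Layer $(\tau,t)$ consists of the words whose letter at $(x,i)$ is $(b_{x,i},a_{\omega'(x,i)})$, where $a$ lies in layer $\tau$ of the given code and $(\sum_i b_{x,i})_{x\in P}\in C_t$.

An extendable word $w$ on $U\subseteq P\times[W]$ determines a word $w_1$ on $\omega'(U)$ and a word $w_2$ on $P_U=\{x : \{x\}\times[W]\subseteq U\}$. We have $I(w)=I(w_1)\times I(w_2)$. If $|\omega'(U)|\ge(1-\gamma)|Q|$, then $|I(w_1)|\le1$. Otherwise $|\omega(P_U)|\le\gamma|Q|$ by the choice of the $\nu_i$, so $P_U$ is blind. In both cases $I(w)$ is an interval.

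If $|\omega'(U)|\le\gamma|Q|$, then $\omega'(U)$ and $P_U$ are both blind, so $U$ is blind. If $U$ is the full set, then $P_U=P$ is decisive and not blind. So the first case occurs, and $U$ is decisive.
\end{proof}

\begin{proposition}\label{prop:long}
For every $\alpha$ there are $n>d\ge1$ with $\SDR(d,n)+1>(nd(d+1))^\alpha$.
\end{proposition}
\begin{proof}
Fix $r$. A code of length $1$ with one position, over an alphabet of sufficiently large size $a_0=a_0(r)$, is $\frac12$-robust. Apply Lemma~\ref{lem:concat} $s$ times. This gives length $R=r^s$, alphabet size $|A|\le4^sa_0$, and $\gamma=2^{-4s-1}$, so that $W=2^{8s+3}$.

Now apply Lemma~\ref{lem:stack}, and regard each word as a set of pairs (position, letter). The layers, placed along a path, form a subset partition graph with dimension reduction. It has $d=|Q|W^{j-1}$, $n=d|A|^j$, and $L=R^j$ vertices. As $j\to\infty$,
\[ \frac{\log L}{\log(nd(d+1))}\longrightarrow\frac{\log R}{\log(W^3|A|)}\ge\frac{s\log r}{26s+9+\log a_0}. \]
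Choose $r$, then $s$, then $j$ large.
\end{proof}

\section{Coned layer families}\label{sec:coned}

A layer family $K_1,\dots,K_T$ with $T\ge2$ is \emph{coned} if, to each $t$ and each shared face $\sigma\in K_t$, there is assigned a set $Z_t(\sigma)$ such that
\begin{itemize}
\item[(Z1)] $Z_t(\sigma)$ is disjoint from $\sigma$, and $\sigma\cup Z_t(\sigma)\in K_t$;
\item[(Z2)] $Z_t(\sigma)$ is not shared;
\item[(Z3)] $\sigma\subseteq\sigma'$ implies $Z_t(\sigma)\supseteq Z_t(\sigma')$.
\end{itemize}
Note that (Z1) and (Z2) already imply that no maximal face is shared.

Throughout this section, $M_1,\dots,M_L$ is a layer family on $[n]$ with $L\ge2$, whose faces have at most $d$ elements. Put
\[ \Theta=[n]\times\mathbb Z_d\times[d+1],\qquad G=\mathbb F_2^{[L]\times\Theta}, \]
and let $(e_{\tau,\theta})$ be the standard basis of $G$.

\begin{lemma}\label{lem:gadget}
There are complexes $\Lambda_\tau\subseteq\Gamma_{\tau,g}$ on $\Theta\times G$, for $\tau\in[L]$ and $g\in G$, whose faces have distinct $\Theta$-coordinates, such that
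\begin{enumerate}
\item[(a)] every set lies in $\Lambda_\tau$ for an interval of indices $\tau$;
\item[(b)] a face of $\Gamma_{\tau,g}\setminus\Lambda_\tau$ lies in no other $\Gamma_{\tau',g'}$;
\item[(c)] for $\rho\in\Lambda_\tau$ there are sets $Z_{\tau,g}(\rho)\notin\Lambda_\tau$, disjoint from $\rho$ and decreasing as $\rho$ increases, with $\rho\cup Z_{\tau,g}(\rho)\in\Gamma_{\tau,g}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the elements of $\Theta\times G$ \emph{points}. The first two entries of $\theta$ are the \emph{symbol} and the \emph{residue} of the point $(\theta,y)$. Define \emph{lines}
\[ U_{\tau,g}=\{(\theta,g+e_{\tau,\theta}) : \theta\in\Theta\}. \]
For fixed $\tau$, the lines partition the points. Two distinct points of $U_{\tau,g}$ have $G$-coordinates with sum $e_{\tau,\theta}+e_{\tau,\theta'}$, so they lie on no other line.

Moreover, a point $(\theta,y)\notin U_{\tau,g}$ is collinear with at most one point of $U_{\tau,g}$. Indeed, if it is collinear with $(\theta',g+e_{\tau,\theta'})$, then $y+g=e_{\tau,\theta'}+e_{\tau',\theta}+e_{\tau',\theta'}$ for some $\tau'\ne\tau$, and this determines $\theta'$.

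Call a set of points \emph{scattered} if no two of them are collinear. Suppose a set has distinct symbols $v_0<v_1<\cdots$, and let $i\in\{0,\dots,d-1\}$ be the sum of its residues. Its \emph{pointer} is its point with symbol $v_i$, if there is one.

Let $\Lambda_\tau$ consist of the scattered sets whose symbols are distinct and form a non-maximal face of $M_\tau$. Let $\Gamma_{\tau,g}$ consist of the sets $\sigma$ such that
\begin{itemize}
\item every collinear pair in $\sigma$ lies on $U_{\tau,g}$, and
\item every scattered subset of $\sigma$ either lies in $\Lambda_\tau$, or has distinct symbols forming a maximal face of $M_\tau$ and has a pointer lying on $U_{\tau,g}$.
\end{itemize}
Two points with the same $\Theta$-coordinate are not collinear and have the same symbol, so they do not form a face.

Part (a) holds because a shared face of the family $M$ is non-maximal in every layer that contains it. For (b), a collinear pair determines its line. If the face is scattered, then its symbols form a maximal face, which determines $\tau$, and its pointer then determines $g$.

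For (c), let
\[ Z_{\tau,g}(\rho)=\{z\in U_{\tau,g}\setminus\rho : \rho\cup\{z\}\in\Gamma_{\tau,g}\}. \]
This decreases as $\rho$ increases. A scattered set contains at most one of its points, so $\rho\cup Z_{\tau,g}(\rho)\in\Gamma_{\tau,g}$.

It remains to show that $|Z_{\tau,g}(\rho)|\ge2$. Choose a new symbol that extends the symbols of $\rho$ to a face of $M_\tau$. Choose a residue so that a new point with this symbol and residue becomes the pointer. There are $d+1$ such points on $U_{\tau,g}$. Since $|\rho|\le d-1$, at least two of them are collinear with no point of $\rho\setminus U_{\tau,g}$. These lie in $Z_{\tau,g}(\rho)$.
\end{proof}

The group $G$ is huge, but the next construction pays for it only once.

\begin{proposition}\label{prop:coned}
For every $j\ge0$ there is a coned layer family with $|G|L^j$ layers on at most $|G|(nd(d+1))^j$ symbols.
\end{proposition}
\begin{proof}
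We construct the family on $P\times G$, where $P=\Theta^j$, so that each face has at most one element over each $x\in P$. For $j=0$, order $G$ arbitrarily, and take the layers $\{\emptyset,\{g\}\}$ with $Z_g(\emptyset)=\{g\}$.

Let $(K_t)$ be the family for $j$. Write a subset of $P\times\Theta\times G$ as $\sigma=(\sigma_x)_{x\in P}$. Put $\sigma$ in $K'_{\tau,t}$ if every $\sigma_x$ lies in some $\Gamma_{\tau,g}$ and the set
\[ \bar\sigma=\{(x,g) : \sigma_x\in\Gamma_{\tau,g}\setminus\Lambda_\tau\} \]
lies in $K_t$. By Lemma~\ref{lem:gadget}(b), $\bar\sigma$ does not depend on $\tau$. It shrinks when $\sigma$ does, so $K'_{\tau,t}$ is a complex.

If $\bar\sigma\ne\emptyset$, then $\sigma$ determines $\tau$, and the admissible $t$ form an interval. If $\bar\sigma=\emptyset$, then the admissible $\tau$ form an interval and $t$ is arbitrary. So the interval condition holds. In both cases, if $\sigma$ is shared then $\bar\sigma$ is shared.

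For a shared $\sigma\in K'_{\tau,t}$, define
\[ Z'_{\tau,t}(\sigma)=\bigcup_{(x,g)\in Z_t(\bar\sigma)}\{x\}\times Z_{\tau,g}(\sigma_x). \]
By (Z1), the positions $x$ in this union are distinct and do not occur in $\bar\sigma$. So $\sigma_x\in\Lambda_\tau$, and the definition makes sense. By Lemma~\ref{lem:gadget}(c), the bar operation sends $Z'_{\tau,t}(\sigma)$ to $Z_t(\bar\sigma)$, and it sends $\sigma\cup Z'_{\tau,t}(\sigma)$ to $\bar\sigma\cup Z_t(\bar\sigma)$. This gives (Z1) and (Z2). Property (Z3) holds because it holds for both $Z_t$ and $Z_{\tau,g}$.
\end{proof}

\section{From coned layer families to spheres}\label{sec:spheres}

Throughout this section, $K_1,\dots,K_T$ is a coned layer family with $T\ge3$. Its symbol set $V$ has $k$ elements, each of which occurs in some layer. We first build a ball with $k$ walls, which every path between two given points must cross at least $T-2$ times. We then insert a copy of a given sphere into each wall.

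\begin{lemma}\label{lem:manifold}
There is a compact PL $D$-manifold $X\subseteq\mathbb R^D$, for some $D$, with $2k$ distinguished coordinates $w_v,x_v$ $(v\in V)$, such that the following hold.
\begin{itemize}
\item[(X1)] $X$ is the product of a polyhedron and a $6$-cube, the cube lying in undistinguished coordinates. Near each point $q$, it is the product of a PL manifold and an open cube in the distinguished coordinates that vanish at $q$.
\item[(X2)] Let $\rho\subseteq V$, and for $v\in\rho$ let $J_v$ be one of $\{0\}$, $\mathbb R_{\ge0}$, $\mathbb R_{\le0}$, $\mathbb R$. Then $\{q\in X : w_v\ge0 \text{ and } x_v\in J_v \text{ for all } v\in\rho\}$ is empty or contractible. It is nonempty if $|\rho|\le1$.
\item[(X3)] There are $q^-,q^+\in\partial X$ such that the interior of every path in $X$ from $q^-$ to $q^+$ contains $T-2$ disjoint subpaths of the following kind: for some $v$, we have $w_v>0$ throughout, $x_v<0$ at the start, and $x_v>0$ at the end.
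\end{itemize}
\end{lemma}
\begin{proof}
For $\sigma\subseteq\sigma'\subseteq V$, let $[\sigma,\sigma']$ be the cube of vectors lying between the indicator vectors $\mathbf 1_\sigma$ and $\mathbf 1_{\sigma'}$. For a complex $K$, let $C(K)=\bigcup_{\sigma\in K}[\emptyset,\sigma]$. Put $N_t=K_t\cap K_{t+1}$ for $t<T$. In the box $[0,1]^V\times[0,3]^V$, with coordinates $(p,x)$, define
\begin{align*}
S_t&=[0,1]^V\times3C(K_t), & O_t&=\bigcup_{\sigma\subseteq\sigma'\in N_t}[\sigma,\sigma']\times3[Z_t(\sigma'),\sigma\cup Z_t(\sigma)],\\
R_t&=C(N_t)\times[0,3]^V, & E_t&=C(N_t)\times3C(N_t).
\end{align*}
These are unions of faces of the box, and $S_t\supseteq O_t\subseteq R_t\supseteq E_t\subseteq S_{t+1}$. Add a coordinate $\eta$, and let $Y$ be the union of all the sets
\[ S_t\times\{4t\},\quad O_t\times[4t,4t+2],\quad R_t\times\{4t+2\},\quad E_t\times[4t+2,4t+4]. \]
Let $H_v\subseteq Y$ be the set where $1\le x_v\le2$ and either $p_v=1$ or $\operatorname{dist}(\eta,4\mathbb Z)\le1$. Put $H_\rho=\bigcap_{v\in\rho}H_v$, with $H_\emptyset=Y$. Then $H_\rho$ is the product of $[1,2]^\rho$ and its slice $H'_\rho$, on which $x_v=\frac32$ for all $v\in\rho$.

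We claim that $H'_\rho$ is empty or contractible. It is the union of the pieces given by $|\eta-4t|\le1$, and the pieces given by $|\eta-4t-2|\le1$ and $p_v=1$ for $v\in\rho$. A piece of the first kind deformation retracts onto a slice of $S_t$, which is star-shaped if $\rho\in K_t$ and empty otherwise. A piece of the second kind deformation retracts onto a slice of $R_t$, which is star-shaped if $\rho\in N_t$ and empty otherwise. By the interval condition, the nonempty pieces are consecutive.

Consecutive nonempty pieces meet in the subset of $E_t$ or $O_t$ where $p_v=1$ and $x_v=\frac32$ for all $v\in\rho$, and here $\rho\in N_t$. For $E_t$, this subset is star-shaped. For $O_t$, project it to the star-shaped set $\{p\in C(N_t) : p_v=1 \text{ for } v\in\rho\}$. Fix such a $p$, and put $\beta=\{v : p_v=1\}$. The fiber over $p$ is a union of boxes, indexed by the pairs $\sigma\subseteq\sigma'$ with $\sigma\subseteq\beta$ and $\supp p\subseteq\sigma'$. By (Z1) and (Z3), each nonempty box contains the point
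\[ \tfrac32\mathbf 1_\rho+3\cdot\mathbf 1_{Z_t(\beta)}, \]
and the box for $\sigma=\beta$ and $\sigma'=\supp p$ is nonempty. So the fiber is star-shaped, and the subset is contractible by (P2). The claim follows.

Let $Y'$ consist of the points $(y,w)\in Y\times[0,1]^V$ such that, for every $v$,
\begin{itemize}
\item $w_v=0$ if $y\notin H_v$, and
\item $w_v=1$ if $1<x_v<2$ and $\operatorname{dist}(\eta,4\mathbb Z)<1$.
\end{itemize}
This is a subcomplex of the integer grid. Append six coordinates equal to $0$, and let $X$ be the set of points within $\ell_\infty$-distance $\frac14$ of $Y'$. Equivalently, $X=f^{-1}(Y')$, where $f$ acts on each coordinate by sending $[i-\frac14,i+\frac14]$ to $i$ for $i\in\mathbb Z$, and is linear on the remaining intervals. The distinguished coordinates are $w_v-\frac12$ and $x_v-\frac32$. Their signs are preserved by $f$.

Near any point, membership in $X$ depends only on the coordinates whose values lie in $\mathbb Z\pm\frac14$. It is preserved when these coordinates move toward the nearest integer. So $X$ is locally a Euclidean space times a down-closed union of closed orthants. Such a union is the whole space, or the region under a PL graph in the diagonal direction. Thus $X$ is a PL manifold satisfying (X1).

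For (X2), apply $f$ and then forget $w$. Both maps have boxes as fibers, and the image is the product of $H'_\rho$ and a box. Now use (P2).

For (X3), let $q^-$ and $q^+$ minimize and maximize $\eta$ on $X$, and consider the image under $f$ of a path between them. For $1<t<T$, take a subpath on which $\eta$ goes from $4t-\frac12$ to $4t+\frac12$ and stays between these values. It starts in $E_{t-1}$, where $\supp x$ is shared. It ends in $O_t$, where $x_v=3$ for all $v$ in some $Z_t(\sigma')$. By (Z2), one of these coordinates $x_v$ starts at $0$. On a smaller subpath, it goes from $\frac54$ to $\frac74$ and stays between these values, so $w_v=1$ there.
\end{proof}

From now on, $w_v$ and $x_v$ denote the distinguished coordinates. By (X1), (X2), and (P1), $X$ is a PL ball.

A \emph{marked sphere} is a PL sphere $\Delta$ with two non-adjacent vertices $a^-$ and $a^+$. Its \emph{width} is the least distance from a facet containing $a^-$ to a facet containing $a^+$. A \emph{reduction with $m$ steps} is a sequence $\Delta=\Delta_0,\dots,\Delta_m$ of PL spheres of the same dimension such that
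\begin{itemize}
\item for $i\ge1$, $\Delta_i$ has a vertex $u_i$, not occurring in any earlier sphere, with $\Delta_i-u_i\subseteq\Delta_{i-1}$, and
\item $\Delta_m$ is a suspension with apexes $a^-$ and $a^+$.
\end{itemize}
Then $a^-$ and $a^+$ are non-adjacent vertices of every $\Delta_i$, and every tail of a reduction is a reduction.

\begin{lemma}\label{lem:lunes}
$X$ has a linear triangulation $\mathcal K$ in which the sets $\{w_v=0\}$ and $\{x_v=0\}$ are subcomplexes, and whose boundary $\partial\mathcal K$, marked by $q^\pm$, has a reduction.
\end{lemma}
\begin{proof}
Identify $\partial X$ piecewise linearly with the suspension of the boundary of a simplex, with $q^\pm$ as apexes. Let $L_\tau$ be the suspension of a proper face $\tau$ of the simplex, so that $L_\emptyset=\{q^-,q^+\}$. Choose $\mathcal K$ so that all the $L_\tau$ and the given sets are subcomplexes, and $q^\pm$ are non-adjacent.

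Treat the nonempty faces $\tau$ in order of decreasing dimension. When $\tau$ is reached, the simplices meeting the interior of $L_\tau$ generate the join of $L_\tau$ with the order complex of the faces above $\tau$. In this join, replace the ball $L_\tau$ by the cone over its boundary, with a new apex. This preserves the PL type and is a step of a reduction. The final complex is the suspension of the barycentric subdivision of the boundary of the simplex.
\end{proof}

Fix $\mathcal K$. Let $c$ bound both its number of vertices and the number of steps in this reduction. The constant $c$ depends only on the coned family.

\medskip\noindent\textbf{The substitution.}
Consider a reduction $\Delta_0,\dots,\Delta_m$. By (P4), the closure $A_i$ of the complement of $\Delta_i-u_i$ in $\Delta_{i-1}$ is a ball, whose boundary is the link of $u_i$ in $\Delta_i$. With two new vertices $o^\pm$, put
\[ \Omega=(o^+*\Delta_0)\cup(u_1*A_1)\cup\dots\cup(u_m*A_m)\cup(o^-*\Delta_m). \]
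Each partial union ending with $u_i*A_i$ is a ball with boundary $\Delta_i$, so $\Omega$ is a PL sphere. The \emph{special} vertices $a^\pm,o^\pm$ induce a $4$-cycle in $\Omega$. Call the $u_i$ \emph{light}, and the remaining non-special vertices \emph{heavy}. Every face of $\Omega$ that avoids $o^\pm$ and the light vertices lies in $\Delta_0$.

Now suppose that we are given a reduction for each $v\in V$, on disjoint vertex sets, with associated spheres $\Omega_v$. Let $d_v$ be the size of a facet of $\Omega_v$. For $q\in X$, let $\sg_v(q)$ be the set that contains $a_v^\pm$ if $\pm x_v(q)>0$, and contains $o_v^\pm$ if $\pm w_v(q)>0$. It is constant on each open simplex $\alpha$ of $\mathcal K$, and we write $\sg_v(\alpha)$ for its value there.

Let $\mathcal E$ consist of the non-special vertices of all the $\Omega_v$, together with one more light vertex $\infty$. For $\phi\subseteq\mathcal E$, let $\phi_v$ be the part of $\phi$ in $\Omega_v$, and put
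\[ X_\phi=\{q\in X : \phi_v\cup\sg_v(q)\in\Omega_v \text{ for all } v, \text{ and } q\in\partial X \text{ if } \infty\in\phi\}. \]
This is a subcomplex of $\mathcal K$.

Order the vertices of $\mathcal K$ linearly, and also the light vertices. Let $\chi$ be a nonempty chain, in the product order, of pairs (vertex of $\mathcal K$, light vertex). Write $\alpha(\chi)$ and $\lambda(\chi)$ for its two projections. Define a simplicial complex $\Delta'$ whose faces are
\begin{itemize}
\item the sets $\beta$ of heavy vertices with $X_\beta\ne\emptyset$, and
\item the sets $\beta\cup\chi$, where $\beta$ is a set of heavy vertices and $\alpha(\chi)$ is a simplex of $X_{\beta\cup\lambda(\chi)}$.
\end{itemize}

\begin{lemma}\label{lem:sphere}
$\Delta'$ is a PL sphere whose facets have $D+\sum_v(d_v-2)$ vertices.
\end{lemma}
\begin{proof}
Let
\[ \mathcal M=\{(q,z)\in X\times\mathbb R_{\ge0}^{\mathcal E\setminus\{\infty\}} : q\in X_{\supp z}\}. \]
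Fix $q_0\in X$. By (X1), near $q_0$ the manifold $X$ is the product of a manifold $X'$ and an open cube in the distinguished coordinates that vanish at $q_0$. Regard the positive and negative parts of these coordinates as coordinates for the corresponding special vertices. This identifies the part of $\mathcal M$ over a neighborhood of $q_0$ with an open subset of
\[ X'\times\prod_{v\in V}\operatorname{cone}\bigl(\operatorname{link}_{\Omega_v}\sg_v(q_0)\bigr), \]
where the cones are infinite. The links are PL spheres. So $\mathcal M$ is a PL manifold of dimension $D+\sum_v(d_v-2)$, whose boundary is the part over $\partial X$.

Since $\mathcal M$ is invariant under scaling of $z$, every positive level of $\sum z$ is generic. Hence the part of $\mathcal M$ where $\sum z\le1$ is a compact PL manifold. It deformation retracts onto $X$ and has a $6$-cube as a factor, so it is a ball by (P1). Setting $z_\infty=1-\sum z$ identifies its boundary with
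\[ \widetilde\Delta=\Bigl\{(q,z)\in X\times\mathbb R_{\ge0}^{\mathcal E} : \sum z=1,\ q\in X_{\supp z}\Bigr\}. \]
Thus $\widetilde\Delta$ is a PL sphere.

Extend the order to $\mathcal E$, placing the heavy vertices first. The sphere $\widetilde\Delta$ is a union of products of two simplices, and we give it the staircase triangulation, whose simplices are chains in the product order. Let $\pi$ send $(q,b)$ to $b$ when $b$ is heavy, and fix the other vertices. Then $\pi$ is a simplicial map onto $\Delta'$. We check the hypothesis of (P3).

First consider the barycenter of a face $\beta\cup\chi$, and let $q_1$ be the least vertex of $\alpha(\chi)$. If $\beta=\emptyset$, the fiber is a point. Otherwise, a point of the fiber is determined by the barycentric weights that its heavy part places on the vertices of $\mathcal K$. The fiber is thus a copy of the complex of simplices $\alpha'$, with all vertices at most $q_1$, for which $\alpha'\cup\alpha(\chi)$ is a simplex of $X_{\beta\cup\lambda(\chi)}$. This complex is a cone with apex $q_1$, so it is collapsible.

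Over the barycenter of a heavy face $\beta$, the fiber is a copy of $X_\beta$. Fix $v$, and let $\Delta_0,\dots,\Delta_m$ be its reduction. If $\beta_v\in\Delta_m$, then $\beta_v\cup\sg_v(q)\in\Omega_v$ for all $q$, because $\Delta_m$ is a suspension with apexes $a_v^\pm$. Otherwise, this holds exactly when $w_v(q)\ge0$ and $\beta_v\cup(\sg_v(q)\setminus\{o_v^+\})\in\Delta_0$. So $X_\beta$ is one of the sets in (X2), and it is contractible. By (X1), it is a PL manifold with a $6$-cube as a factor. By (P1), it is a ball, hence collapsible.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that a marked sphere has $n$ vertices, width $\ell$, and a reduction with $m$ steps. Then there is a marked sphere with at most $kn+c(km+1)$ vertices, width at least $(T-2)\ell$, and a reduction with at most $km+c$ steps.
\end{lemma}
\begin{proof}
Use a copy of the given reduction $\Delta_0,\dots,\Delta_m$ for every $v\in V$. Mark $\Delta'$ by $(q^-,\infty)$ and $(q^+,\infty)$, which are non-adjacent. There are at most $kn$ heavy vertices and $km+1$ light ones, which gives the vertex count.

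\emph{The width.} For a face $F=\beta\cup\chi$ with $\chi\ne\emptyset$, put $\alpha(F)=\alpha(\chi)$ and
\[ \psi_v(F)=(\beta\cup\lambda(\chi))_v\cup\sg_v(\alpha(F))\in\Omega_v. \]
Both $\alpha(F)$ and $\psi_v(F)$ grow with $F$. The simplex $\alpha(F)$ lies in $\sum_v(2-|\sg_v(\alpha(F))|)$ of the distinguished coordinate hyperplanes, and also in $\partial X$ if $\infty\in\lambda(\chi)$. By (X1), each of these conditions lowers the dimension by one. Since $|\chi|\le|\lambda(\chi)|+\dim\alpha(F)$, we get
\[ |F|\le D+\sum_v(|\psi_v(F)|-2). \]
Compare this with Lemma~\ref{lem:sphere}. If $F$ is a facet, then every $\psi_v(F)$ is a facet of $\Omega_v$. If $F$ is a ridge, then every $\psi_v(F)$ is a facet or a ridge. The same count, applied to a top simplex of $X_\beta$, shows that a heavy face $\beta$ has codimension at least $6$. So all facets and ridges have $\chi\ne\emptyset$.

Take a dual path from a facet containing $(q^-,\infty)$ to a facet containing $(q^+,\infty)$. List its facets and the ridges between them alternately. Join $q^-$, the barycenters of the corresponding simplices $\alpha(F)$, and $q^+$ by segments. This gives a path in $X$ whose interior runs through the open simplices $\alpha(F)$ in order.

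Consider one of the subpaths in (X3), with its symbol $v$. Along it, every $\psi_v(F)$ contains $o_v^+$. The first contains $a_v^-$, and the last contains $a_v^+$. The link of $o_v^+$ is $\Delta_0$, so we obtain a walk in the dual graph of $\Delta_0$ from a facet containing $a_v^-$ to a facet containing $a_v^+$. Hence the subpath passes at least $\ell$ of the listed ridges. There are $T-2$ disjoint subpaths, so the dual path has length at least $(T-2)\ell$.

\emph{The reduction.} Suppose that, for one symbol $v$, we replace a tail $\Delta_{s-1},\dots,\Delta_m$ of its reduction by $\Delta_s,\dots,\Delta_m$. Then $u_s$ changes from light to heavy, and the new $\Omega_v-u_s$ is contained in the old $\Omega_v$. By Lemma~\ref{lem:sphere}, the new $\Delta'$ is a PL sphere of the same dimension. By (X2), it has $u_s$ as a vertex, and this vertex is new. By the definition of $\Delta'$, all its faces that avoid $u_s$ lie in the old $\Delta'$. So this replacement is a single step of a reduction.

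After $km$ such steps, the only light vertex is $\infty$. Each $\Omega_v$ is then the join of its special $4$-cycle with a sphere $B_v$. So $\Delta'$ is the join of $\partial\mathcal K$ with all the $B_v$. Finish by applying the reduction of Lemma~\ref{lem:lunes} to the factor $\partial\mathcal K$.
\end{proof}

The large constant $c$ multiplies $m$ but not $n$, and it enters the new value of $m$ only additively. This is what allows us to iterate.

\section{Maximal diameter of simplicial spheres}

\begin{theorem}\label{thm:transfer}
For all $n>d\ge1$,
\[ \liminf_{N\to\infty}\frac{\log\SPL(N)}{\log N}\ \ge\ \frac{\log(\SDR(d,n)+1)}{\log(nd(d+1))}. \]
\end{theorem}
\begin{proof}
Let $L=\SDR(d,n)+1\ge2$, and fix $j\ge1$. Proposition~\ref{prop:coned} gives a coned layer family with $T=|G|L^j\ge4$ layers. After discarding unused symbols, it has $k$ symbols, where $2\le k\le|G|(nd(d+1))^j$.

A $4$-cycle marked by two opposite vertices has width $1$ and a reduction with no steps. Apply Lemma~\ref{lem:step} to it $i$ times. By induction, the result has a reduction with at most $c(k^i-1)$ steps, at most $(4+2c^2i)k^i$ vertices, and width at least $(T-2)^i$. The diameter is at least the width, and $\SPL$ is nondecreasing. So letting $i\to\infty$ gives
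\[ \liminf_{N\to\infty}\frac{\log\SPL(N)}{\log N}\ \ge\ \frac{\log(T-2)}{\log k}\ \ge\ \frac{\log(|G|L^j-2)}{\log|G|+j\log(nd(d+1))}. \]
The group $G$ does not depend on $j$. Now let $j\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\alpha$ and all sufficiently large $N$, there is a PL sphere with at most $N$ vertices and diameter greater than $N^\alpha$. In particular, no polynomial in the dimension and the number of vertices bounds the diameter of simplicial spheres.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:transfer} with Proposition~\ref{prop:long}. For the second statement, note that the dimension is less than the number of vertices.
\end{proof}

The dual graph of a PL sphere is a subset partition graph satisfying dimension reduction, adjacency, strong adjacency, and endpoint-count, in the sense of~\cite{Kim} and~\cite{GK}. So these four properties together do not imply a polynomial bound. In particular, H\"ahnle's bound of $d(n-1)$ fails, even for PL spheres. We have not tried to estimate how fast the exponent $\log\SPL(N)/\log N$ grows, and our argument would give a rate far below the Kalai--Kleitman upper bound. We do not know whether the spheres can be chosen shellable. Theorem~\ref{thm:main} does not decide the Polynomial Hirsch Conjecture for convex polytopes.

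\end{document}
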